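# TIERED GOSSIP LEARNING AT THE OPTIMAL RATE FOR EVERY ORDER OF SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tiered Gossip Learning (TGL) trains a model without a coordinator, through random push, gossip and pull averaging. Its known bound on the squared gradient norm decays as $T^{-1/2}$, with a leading constant that grows with data heterogeneity and with the sparsity of the network. We keep the three mixing stages and the per-round cost of TGL and change only what the leaves compute. Under the original assumptions, the leading term drops to $\sqrt{L\Delta_0\sigma^2/(n_lT)}$, the rate of exact averaging over all $n_l$ leaves. If the $q$-th derivative of the global objective is Lipschitz, the rate becomes $(n_lT)^{-2q/(3q+1)}$, and for uniformly analytic objectives it becomes $(\log T/(n_lT))^{2/3}$. These rates come from one bound, valid for every sequence of derivative bounds and never worse than the original guarantee by more than a constant factor. A lower bound for all randomized algorithms matches its leading term up to an absolute constant.

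## 1 INTRODUCTION

Training on data held by many devices requires a way to combine their updates. A central server does this exactly, but carries the whole load. Peer-to-peer gossip shares the load, but needs larger degrees to mix faster. Tiered Gossip Learning (Anonymous) lies between the two. Data-holding *leaves* send vectors to *relays*, the relays gossip, and the leaves read the result back. All links are redrawn in every round.

The main theorem of that paper (its Theorem 4.4) states that TGL reaches mean squared gradient norm $\epsilon^2$ within

$$
T_{\rm TGL}=\mathcal O\left(\frac{L\Delta_0\big((1+\beta')\sigma^2+\beta'\mathcal H^2\big)}{n_l\epsilon^4}+\frac{L\Delta_0\sqrt{\beta(\sigma^2+\mathcal H^2)}}{\epsilon^3}+\frac{L\Delta_0}{\epsilon^2}\right) \tag{1}
$$

rounds. Here $L$ is the smoothness constant, $\Delta_0$ the initial gap, $\sigma$ the gradient noise and $\mathcal H$ the heterogeneity. The network constants $\beta,\beta'$ are defined in Section 2.

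The leading term has two weaknesses. Random mixing preserves the network average only in expectation, so disagreement between leaves turns into noise, and this produces the factors $\beta'$. The exponent 4 also stays the same however smooth the objective is. We remove both weaknesses without changing the relays.

Our contributions are the following:

1. We introduce *Filtered TGL* and prove a round complexity with leading term
$$
\frac{\Delta_0\sigma^2\Lambda(\epsilon)}{n_l\epsilon^3},\qquad \Lambda(\epsilon):=\inf_{q\ge1}\Big(\frac{L_q}{\epsilon}\Big)^{1/q}, \tag{2}
$$
where $L_q\in(0,\infty]$ is a Lipschitz constant of the $q$-th derivative of the global objective. The term involves neither the communication budgets nor the heterogeneity.

2. We show that our full bound is always $\mathcal O(T_{\rm TGL})$. It needs no additional assumption, and its heterogeneity condition holds automatically for losses that are bounded below.

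3. We prove that every randomized algorithm needs order (2) rounds, even with unlimited communication. Both constants are independent of the sequence $(L_q)$. In particular, the complexity for uniformly analytic objectives is $\Theta(\epsilon^{-3}\log(1/\epsilon))$.

## 2 BACKGROUND AND RELATED WORK

**Related Work.** The protocol and the bound (1) also appear under the name Hubs and Spokes Learning (Sharma et al., 2025), and the analysis extends that of Epidemic Learning (De Vos et al., 2023). For doubly stochastic mixing, Lu & De Sa (2021) and Yuan et al. (2022) obtain near-optimal $\epsilon^{-4}$ complexities by combining gradient accumulation with repeated gossip. We use the same epoch structure. Repetition alone does not suffice for TGL, since it drives the leaves to agree on a randomly weighted average. Liang et al. (2025a;b) treat row-stochastic networks by correcting the averaging protocol, whereas we use TGL's mixing unchanged.

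On a single machine, a Lipschitz Hessian permits about $\epsilon^{-7/2}$ samples (Fang et al., 2019; Cutkosky & Mehta, 2020). The closest upper bound to ours is that of He (2024), who obtains $\tilde{\mathcal O}(\epsilon^{-3-1/q})$ for each fixed $q$ using an order-dependent extrapolation scheme. The closest lower bounds are those of Arjevani et al. (2020), who give this exponent for zero-respecting algorithms, and Arjevani et al. (2023), who treat all randomized algorithms for $q=1$. The single-machine exponents for fixed $q$ are therefore not new. To our knowledge, attaining them under TGL's mixing is new, and the characterization (2), including the analytic case, is new even on one machine.

Our design borrows several ideas. Correcting momentum with estimated Hessian–vector products follows Arjevani et al. (2020) and Tran & Cutkosky (2022). Estimating a derivative with a randomized kernel comes from zeroth-order optimization (Polyak & Tsybakov, 1990; Bach & Perchet, 2016), and our kernel is of the classical de la Vallée Poussin type. The slowly moving control variate is that of DIANA (Mishchenko et al., 2019). We estimate its average by gradient tracking (Di Lorenzo & Scutari, 2016) with the forgetting rule of STORM (Cutkosky & Orabona, 2019).

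**Background.** There are $n_l\ge2$ leaves and $n_r\ge2$ relays. Leaf $i$ has an objective $f^{(i)}:\mathbb R^d\to\mathbb R$, and $F=\frac1{n_l}\sum_if^{(i)}$. All leaves start at $x_0$, and $\Delta_0>0$ is an upper bound on $F(x_0)-\inf F$.

**Consensus Distance.** For a family of vectors $z=(z^{(i)})$, let $\bar z$ be its mean and $\mathrm{CD}(z)$ the average of $\|z^{(i)}-\bar z\|^2$.

**Mixing.** One round of TGL applies the following random map, denoted $\mathrm{Mix}$, to a family held by the leaves. All subsets are uniform and independent, and all budgets are at least 1.

- *Push:* each relay averages the vectors of $b_{lr}$ leaves.
- *Gossip:* each relay sends its vector to $b_{rr}$ other relays, then averages its own vector with those it received.
- *Pull:* each leaf averages the vectors of $b_{rl}$ relays.

The associated constants are

$$
\beta_{lr}=\frac{n_l-b_{lr}}{b_{lr}(n_l-1)},\quad
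\beta_{rr}=\frac{1-\big(1-\frac{b_{rr}}{n_r-1}\big)^{n_r}}{b_{rr}}-\frac1{n_r-1},\quad
\beta_{rl}=\frac{n_r-b_{rl}}{b_{rl}(n_r-1)},
$$

$$
\beta=\beta_{lr}\beta_{rr}\beta_{rl},\qquad
\beta'=\frac12\Big[\beta+\frac{n_l}{n_r}\beta_{lr}(1+\beta_{rr})\Big],\qquad
\mu=\frac{\beta'}{n_l}.
$$

**Cost of a Round.** A round allows one stochastic gradient per leaf and one application of $\mathrm{Mix}$ to $d$-dimensional vectors. This is the setting in which (1) is proved. Comparing rounds thus also compares the budgets of transmitted vectors.

## 3 DESIGN OF FILTERED TGL

Filtered TGL runs in epochs of equal length. It has three components, whose parameters are set in Section 4.

**Component 1: Incremental Averaging.** A single application of $\mathrm{Mix}$ perturbs the mean, and later applications cannot undo the error. The leaves therefore feed their input in small portions, so that the errors partly cancel. The routine $\mathrm{Avg}_R(z)$ starts from $v=0$, performs $R$ rounds of $v\leftarrow\mathrm{Mix}(v+z/R)$ followed by $N$ rounds of $v\leftarrow\mathrm{Mix}(v)$, and returns $v$.

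**Component 2: Gradient Transport.** A leaf can reuse old gradients if it can estimate how the gradient changes when its model moves. Fix a real even Schwartz function $\phi$ whose Fourier transform equals 1 on $[-a,a]$ and vanishes outside $[-2a,2a]$, for some $a>0$. Then $\int\phi=1$, and after a dilation we have $\int|\tau\phi(\tau)|\,d\tau\le\frac12$. The same $\phi$ is used for all problems, so constants depending on it are absolute.

For $x\ne y$, put $v=y-x$ and $u=v/\|v\|$. Draw $\omega$ uniformly from $[0,1]$ and, independently, $\tau$ with density $|\phi'|/\|\phi'\|_1$. Writing $g^{(i)}$ for a stochastic gradient of $f^{(i)}$, define

$$
D^{(i)}(x,y)=-\frac{\|\phi'\|_1\,\|v\|\operatorname{sign}\phi'(\tau)}{2r}\Big[g^{(i)}(x+\omega v+r\tau u)-g^{(i)}(x+\omega v-r\tau u)\Big], \tag{3}
$$

and let $D^{(i)}(x,x)=0$. This estimate uses two queries for every order of smoothness.

**Component 3: Control Variates.** The local gradient estimates $h^{(i)}$ differ because the data differ. Each leaf subtracts a slow average $c^{(i)}$ of its own estimates and adds back an estimate $w^{(i)}$ of $\bar c$. This shrinks the disagreement in the vectors that are mixed. The update of $w$ forgets at a rate $\theta$, which keeps mixing errors from accumulating.

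---

**Algorithm 1** Filtered TGL (all operations other than $\mathrm{Avg}$ are local to a leaf)

**Init:** $x_0^{(i)}=x_0$. Let $h_0^{(i)}=c_0^{(i)}$ be the mean of $R_0$ stochastic gradients at $x_0$. Set $w_0=\mathrm{Avg}_{R_0}(c_0)$.

**for** $k=0,\dots,S-1$ **do**

1. **Move:** $x_{k+1}=\mathrm{Avg}_R\big(x_k-\gamma(w_k+h_k-c_k)\big)$.
2. **Sample:** let $\hat D_k^{(i)}$ and $\hat g_k^{(i)}$ be the means of $R$ independent copies of $D^{(i)}(x_k^{(i)},x_{k+1}^{(i)})$ and of $g^{(i)}(x_{k+1}^{(i)})$.
3. **Filter:** $h_{k+1}=(1-\alpha)(h_k+\hat D_k)+\alpha\hat g_k$ and $c_{k+1}=c_k+\lambda(h_k-c_k)$.
4. **Track:** $w_{k+1}=\mathrm{Avg}_R\big((1-\theta)w_k+\theta c_k+c_{k+1}-c_k\big)$.

**Output:** the models $x_k^{(i)}$, $0\le k<S$.

---

The algorithm uses $T=S(5R+2N)+2R_0+N$ rounds.

## 4 THEORETICAL ANALYSIS

**Assumption 4.1** (Smoothness). Each $\nabla f^{(i)}$ is $L$-Lipschitz. We set $L_1=L$. For $q\ge2$, the derivative $\nabla^qF$ is $L_q$-Lipschitz in operator norm, where $L_q\in(0,\infty]$ and the value $\infty$ imposes no condition.

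**Assumption 4.2** (Stochastic Noise). Each query uses fresh randomness and satisfies $\mathbb E g^{(i)}(x)=\nabla f^{(i)}(x)$ and $\mathbb E\|g^{(i)}(x)-\nabla f^{(i)}(x)\|^2\le\sigma^2$.

**Assumption 4.3** (Heterogeneity). For all $x$,
$$
\frac1{n_l}\sum_i\|\nabla f^{(i)}(x)-\nabla F(x)\|^2\le\mathcal H^2\Big(1+\frac{(F(x)-F(x_0))_+}{\Delta_0}\Big).
$$

The assumptions behind (1) imply these, with $L_q=\infty$ for $q\ge2$. Assumption 4.3 also holds whenever $f_*=\frac1{n_l}\sum_i\inf f^{(i)}$ is finite. Its left side is then at most $2L(F(x)-f_*)$, so one may take $\mathcal H^2=2L\max\{\Delta_0,F(x_0)-f_*\}$.

Write
$$
s^2=\sigma^2/n_l+\mu(\sigma^2+\mathcal H^2),\qquad V^2=\epsilon^2+\sigma^2+\mathcal H^2,
$$
so that the first term of (1) is $L\Delta_0s^2/\epsilon^4$. Reading a positive number divided by zero as $\infty$, we choose

$$
\begin{gathered}
r=\max\Big\{\frac\epsilon L,\ \min\Big\{\frac1{2\Lambda(\epsilon)},\frac\sigma L\Big\}\Big\},\qquad
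\alpha=\frac{\epsilon}{Lr},\qquad
S=\Big\lceil\frac{L\Delta_0}{\epsilon^2}\Big\rceil,\\
R=\Big\lceil1+\frac{\alpha\sigma^2}{n_l\epsilon^2}+\frac{\sqrt\mu\,\sigma+\mu\mathcal H}{\epsilon}\Big\rceil,\qquad
R_0=\Big\lceil1+\frac{s^2}{\epsilon^2}\Big\rceil,\\
\lambda^2=\max\Big\{\frac1{n_l},\frac\mu R,\frac{\epsilon^2}{V^2}\Big\},\qquad
\theta=\min\Big\{\alpha,\lambda,\frac\epsilon{\mathcal H}\Big\},\qquad
\kappa=\frac{\epsilon^4}{6V^4}.
\end{gathered} \tag{4}
$$

Finally, $N\ge0$ is the least integer with $64\beta^{N+1}\le\kappa$.

**Theorem 4.4.** *There are absolute constants $c,C>0$ with the following property. Suppose Assumptions 4.1–4.3 hold and $0<\epsilon^2\le L\Delta_0$. For any network sizes and budgets, Algorithm 1 with $\gamma=c/L$ and the parameters above satisfies*
$$
\frac1{n_lS}\sum_{k=0}^{S-1}\sum_{i=1}^{n_l}\mathbb E\|\nabla F(x_k^{(i)})\|^2\le C\epsilon^2,
$$
*and its number of rounds satisfies*
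$$
T\le C\left(\frac{\Delta_0\sigma^2\Lambda(\epsilon)}{n_l\epsilon^3}+\frac{L\Delta_0\big((\sqrt\mu+n_l^{-1})\sigma+\mu\mathcal H\big)}{\epsilon^3}+\frac{\ell L\Delta_0+s^2}{\epsilon^2}\right), \tag{5}
$$
*where $\ell=\log\big(e+\beta(\sigma^2+\mathcal H^2)/\epsilon^2\big)$.*

Since $\Lambda(\epsilon/K)\le K\Lambda(\epsilon)$ for $K\ge1$, accuracy $\epsilon^2$ in place of $C\epsilon^2$ costs only a constant factor in (5).

**Theorem 4.5.** *Fix $\Delta_0$, $\sigma$, $\epsilon>0$ and a sequence $(L_q)$ with $\sigma\ge10^3\epsilon$ and $\Delta_0\Lambda(\epsilon)\ge10^7\epsilon$. There is a dimension $d$ in which the following holds. If a randomized algorithm makes at most $n_l$ stochastic gradient queries in each of $T$ rounds, and its output satisfies $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$ on every instance of Assumptions 4.1–4.2 with identical local objectives, then*
$$
T\ge c'\,\frac{\Delta_0\sigma^2\Lambda(\epsilon)}{n_l\epsilon^3},
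$$
*where $c'>0$ is an absolute constant.*

Theorem 4.5 covers the criterion of Theorem 4.4, by taking $\hat x$ to be the model of a random leaf in a random epoch.

Lemmas A.1 and A.2 control the network, and Lemma A.3 controls the estimate (3). Lemmas A.4 and A.5 bound the accumulated errors. Appendix A states these lemmas, Appendix B proves them together with Theorem 4.4, and Appendix C proves Theorem 4.5.

## 5 EVALUATION OF THE BOUNDS

**Baseline.** For $\epsilon^2\le L\Delta_0$, the bound (5) is at most a constant times (1):

- For the first term, use $\Lambda(\epsilon)\le L/\epsilon$ and $\sigma^2/n_l\le s^2$.
- For the second, use $(\sqrt\mu+n_l^{-1})\sigma+\mu\mathcal H\le3s$ and $s/\epsilon\le1+s^2/\epsilon^2$.
- For the third, use $\log(e+t)\le1+\sqrt t$ and $s^2\le L\Delta_0s^2/\epsilon^2$.

**Results under the Original Assumptions.** The leading term shrinks by the factor $1+\beta'(1+\mathcal H^2/\sigma^2)$. When $n_rb_{lr}\le n_l$, the constant $\beta'$ has order $n_l/(n_rb_{lr})$, so the gain can be polynomial in $n_l$.

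The leading term also takes over earlier. Suppose the budgets are constant, $n_r\asymp n_l$, and $L\Delta_0,\sigma,\mathcal H$ have order one. The first term of (1) dominates after order $n_l^3$ rounds, while the first term of (5) dominates after order $n_l\log^2n_l$ rounds.

**Results across Smoothness Classes.** Suppose $\sigma>0$ and $L_q^{1/q}\to\infty$, which includes the case where only finitely many $L_q$ are finite. Then $\Lambda(\epsilon)\to\infty$ as $\epsilon\to0$, and the first term of (5) eventually dominates. For all sufficiently small $\epsilon$, the optimal round complexity on every TGL network is therefore given by (2), up to absolute constants.

Table 1: Optimal rates at small $\epsilon$. The bound (1) gives $T^{-1/2}$ in every row.

| Condition on $F$ | Order of $\Lambda(\epsilon)$ | Squared gradient norm |
|---|---|---|
| Lipschitz gradient | $L/\epsilon$ | $\big(L\Delta_0\sigma^2/(n_lT)\big)^{1/2}$ |
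| Lipschitz $\nabla^qF$ | $(L_q/\epsilon)^{1/q}$ | $\big(L_q^{1/q}\Delta_0\sigma^2/(n_lT)\big)^{2q/(3q+1)}$ |
| Uniformly analytic: $L_q=Mq!\,\rho^{-q}$ for $q\ge2$ | $\rho^{-1}\log(M/\epsilon)$ | $\big(\Delta_0\sigma^2\log T/(\rho n_lT)\big)^{2/3}$ |

For the last row, use $q/e\le(q!)^{1/q}\le q$ and note that $q(M/\epsilon)^{1/q}$ is minimized at $q=\log(M/\epsilon)$.

## 6 DISCUSSION

At high accuracy, the sparsity and randomness of TGL's network do not affect the optimal rate. Memoryless relays that only average are enough to match any centralized algorithm with the same gradient budget. Higher derivatives are needed only for the global objective.

The improvement has costs at the leaves. Each leaf stores a constant number of extra vectors and computes gradients whether or not a relay samples it. The parameters depend on the problem constants, as does the step size behind (1), and the guarantee averages over the epochs after initialization. We do not claim that the lower-order terms of (5) are optimal.

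## A APPENDIX - PROOF SKETCH

We view the mean model as inexact gradient descent,
$$
\bar x_{k+1}=\bar x_k-\gamma\big(\nabla F(\bar x_k)+\delta_k\big),
$$
where this equation defines $\delta_k$. Every source of error is bounded by one quantity $W$. For a small enough step size, the descent inequality then bounds $W$ itself.

Throughout, $\gamma\le1/L$, and $\lesssim$ hides absolute constants that do not depend on $\gamma$. For a sequence of families, define
$$
\Sigma[z]=\sum_{k=0}^{S-1}\frac1{n_l}\sum_i\mathbb E\|z_k^{(i)}\|^2,\qquad
\Sigma^\circ[z]=\sum_{k=0}^{S-1}\mathbb E\,\mathrm{CD}(z_k)\le\Sigma[z].
$$
A single vector is treated as a constant family. Set
$$
U=L^2\,\Sigma[x_{k+1}-x_k],\qquad X=L^2\sum_{k=0}^{S}\mathbb E\,\mathrm{CD}(x_k),\qquad \mathcal E=\Sigma[\delta],
$$
$$
W=S\epsilon^2+U+X/\alpha^2+\gamma L\mathcal E.
$$
These quantities are finite, since all iterates have finite second moments by induction, using Lemmas A.2 and A.3(a).

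### A.1 All Lemmas and Remarks

**Lemma A.1** (One Round). *We have $\beta\le3/4$ and $\mu\le1$. For a fixed family $z$ and $z'=\mathrm{Mix}(z)$,*
$$
\mathbb E\bar z'=\bar z,\qquad \mathbb E\|\bar z'-\bar z\|^2\le8\mu\,\mathrm{CD}(z),\qquad \mathbb E\,\mathrm{CD}(z')\le\beta\,\mathrm{CD}(z).
$$

Up to constants, this is Lemmas A.1–A.3 of the TGL paper. We include a short proof.

**Lemma A.2** (Incremental Averaging). *For a fixed family $z$, any integer $R\ge1$ and $z'=\mathrm{Avg}_R(z)$,*
$$
\mathbb E\bar z'=\bar z,\qquad \mathbb E\|\bar z'-\bar z\|^2\lesssim\frac\mu R\,\mathrm{CD}(z),\qquad \mathbb E\,\mathrm{CD}(z')\le\kappa\,\mathrm{CD}(z).
$$

**Lemma A.3** (Transport). *Let $B^{(i)}(x,y)=\mathbb ED^{(i)}(x,y)-\nabla f^{(i)}(y)+\nabla f^{(i)}(x)$. Then:*

*(a) $\mathbb E\|D^{(i)}(x,y)\|^2\lesssim(\sigma^2/r^2+L^2)\|y-x\|^2$.*

*(b) $B^{(i)}$ is $\mathcal O(L)$-Lipschitz in $(x,y)$, and $B^{(i)}(x,x)=0$.*

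*(c) For every $q\ge1$, $\big\|\frac1{n_l}\sum_iB^{(i)}(x,y)\big\|\le(1+\|\phi\|_1)L_qr^{q-1}\|y-x\|$.*

**Lemma A.4** (Local Estimates).
$$
\text{(a) }\ \Sigma[\bar h_k-\nabla F(\bar x_k)]\lesssim W,\qquad
\text{(b) }\ \lambda^2\Sigma[h-c]\lesssim W,\qquad
\text{(c) }\ \theta^2\Sigma^\circ[c]\lesssim W.
$$

**Lemma A.5** (Network Errors). *$X/\alpha^2\lesssim\gamma^2L^2W$ and $\mathcal E\lesssim W$.*

*Remark* A.6 (Linear Filters). Let $z_{k+1}=(1-a)z_k+y_k$ with $0<a\le1$. Convexity gives $\|z_{k+1}\|^2\le(1-a)\|z_k\|^2+\|y_k\|^2/a$. Unrolling and summing yields
$$
\Sigma[z]\le\frac S{n_l}\sum_i\mathbb E\|z_0^{(i)}\|^2+a^{-2}\,\Sigma[y].
$$
If $\mathbb E[y_k\mid z_k]=0$, the cross term vanishes and $a^{-2}$ improves to $a^{-1}$. We call this the *centered* case.

*Remark* A.7 (Parameters). The choices (4) have the following properties.

1. Either $\alpha=1$, or $\alpha<1$ and $Lr\le\sigma$. In particular, $1\le1/\alpha\le\max\{1,\sigma/\epsilon\}$.
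2. Some $q$ satisfies $L_qr^{q-1}\le\epsilon/r=\alpha L$. If $\alpha=1$, take $q=1$. Otherwise $1/r>\Lambda(\epsilon)$, and the definition of $\Lambda$ supplies $q$.
3. $\lambda\le1$, $\alpha\lambda^2\sigma^2\le R\epsilon^2$ and $\lambda^2\sigma^2\le R_0\epsilon^2$. Each inequality holds for all three candidates for $\lambda^2$.
4. $\mu/R\le\theta$, because $\mu/\alpha\le R$ by item 1, $\mu/R\le\lambda^2\le\lambda$, and $\mu\mathcal H\le R\epsilon$.
5. $\kappa\le\alpha^2\lambda^2/6$, because $\alpha,\lambda\ge\epsilon/V$. Also $\kappa V^2\le\epsilon^2$.
6. $L\Delta_0\le S\epsilon^2\le2L\Delta_0$.

*Remark* A.8 (Descent). Smoothness and $\gamma\le1/L$ give, on every sample path,
$$
F(\bar x_{k+1})\le F(\bar x_k)-\frac\gamma2\|\nabla F(\bar x_k)\|^2+\frac\gamma2\|\delta_k\|^2.
$$

## B COMPLETE PROOF

### B.1 Proof of Theorem 4.4

Let $\Gamma=\Sigma[\nabla F(\bar x_k)]$. Summing Remark A.8 gives $\Gamma\le2\Delta_0/\gamma+\mathcal E$. Splitting $x_{k+1}-x_k$ into its mean and its deviation from the mean gives
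$$
U\le2\gamma^2L^2(\Gamma+\mathcal E)+4X\le4L\Delta_0+4\gamma^2L^2\mathcal E+4X.
$$
Insert this into the definition of $W$ and apply Lemma A.5. Since $\alpha\le1$ and $\gamma L\le1$,
$$
W\le S\epsilon^2+4L\Delta_0+C_1\gamma LW
$$
for an absolute constant $C_1\ge1$. Choose $\gamma=1/(2C_1L)$. Then $W\le10S\epsilon^2$, and so $\Gamma$ and $X$ are $\mathcal O(S\epsilon^2)$. By smoothness,
$$
\frac1{n_lS}\sum_{k,i}\mathbb E\|\nabla F(x_k^{(i)})\|^2\le\frac{2(\Gamma+X)}S\lesssim\epsilon^2.
$$

It remains to count rounds. The definition of $r$ gives $\alpha\sigma^2\le2\epsilon\Lambda(\epsilon)\sigma^2/L+\epsilon\sigma$, so
$$
SR\lesssim\frac{L\Delta_0}{\epsilon^2}\Big(1+\frac{\Lambda(\epsilon)\sigma^2}{n_lL\epsilon}+\frac{(\sqrt\mu+n_l^{-1})\sigma+\mu\mathcal H}{\epsilon}\Big).
$$
If $\beta=0$, then $N=0$. Otherwise $N\le\log(384V^4/\epsilon^4)/\log(1/\beta)$. Since $V^2/\epsilon^2\le e^\ell/\beta$ and $\beta\le3/4$, we get $N\lesssim\ell$. Finally, $R_0\le2+s^2/\epsilon^2$. Substituting into $T=S(5R+2N)+2R_0+N$ proves (5). $\square$

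### B.2 Proof of Lemma A.1

**Consensus distance.** The mean of a uniform $b$-subset of $n$ vectors is unbiased for their mean. Its variance is $\frac{n-b}{b(n-1)}$ times their consensus distance. Also, the consensus distance of a family is at most its mean squared distance from any point. Hence push and pull contract the expected consensus distance by $\beta_{lr}$ and $\beta_{rl}$.

For gossip, let $p=b_{rr}/(n_r-1)$. A uniformly chosen relay averages over a set of size $1+A$, where $A\sim\mathrm{Bin}(n_r-1,p)$, and this set is uniform given its size. The identity $\mathbb E(1+A)^{-1}=(1-(1-p)^{n_r})/(n_rp)$ gives the contraction factor
$$
\mathbb E\frac{n_r-1-A}{(1+A)(n_r-1)}=\beta_{rr}=\frac{(1-p)\big(1-(1-p)^{n_r-1}\big)}{b_{rr}}.
$$
This is zero if $n_r=2$ and at most $1/2$ if $b_{rr}\ge2$. In the remaining case, $(1-p)^{n_r-1}\ge1/4$. Thus $\beta\le\beta_{rr}\le3/4$, and $\mu\le1$ follows from its definition.

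**Mean.** The relay vectors $y_j$ after the push are independent, with mean $\bar z$ and variance $\beta_{lr}\mathrm{CD}(z)$. After gossip, their mean is $n_r^{-1}\sum_ja_jy_j$. The column sums $a_j$ of the gossip matrix add up to $n_r$ and are independent of the $y_j$.

Condition on the recipients of relay $j$. Each gives it weight $1/(2+A')$ with $A'\sim\mathrm{Bin}(n_r-2,p)$, and
$$
\mathbb E\frac1{(2+A')^2}\le\mathbb E\frac1{(1+A')(2+A')}\le\frac1{(n_r-1)n_rp^2}\le\frac1{b_{rr}^2}.
$$
The self-weight is at most 1, so Minkowski's inequality gives $\mathbb Ea_j^2\le4$. The relay mean is therefore unbiased, with variance at most $4\beta_{lr}\mathrm{CD}(z)/n_r$.

The leaves pull independently and without bias, which adds variance at most $\beta\,\mathrm{CD}(z)/n_l$. The total is at most $8\mu\,\mathrm{CD}(z)$. $\square$

### B.3 Proof of Lemma A.2

Let $d_j^2$ be the expected consensus distance of the input to the $j$-th application of $\mathrm{Mix}$, with $d_0=0$. Lemma A.1 and Minkowski's inequality give
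$$
d_j\le\sqrt\beta\,d_{j-1}+\sqrt{\mathrm{CD}(z)}/R\qquad(1\le j\le R).
$$
Hence $d_j\le8\sqrt{\mathrm{CD}(z)}/R$ for $j\le R$, and afterwards $d_{R+j}^2\le\beta^jd_R^2$. The output has expected consensus distance at most $64\beta^{N+1}\mathrm{CD}(z)\le\kappa\,\mathrm{CD}(z)$.

The portions added by the leaves contribute exactly $\bar z$ to the mean. The changes of the mean caused by mixing are martingale differences, with total variance at most $8\mu\sum_jd_j^2\lesssim\mu\,\mathrm{CD}(z)/R$. $\square$

### B.4 Proof of Lemma A.3

**(a)** Given $\omega$ and $\tau$, the bracket in (3) has second moment at most $2\sigma^2+4L^2r^2\tau^2$. The claim follows because $\mathbb E\tau^2$ is an absolute constant.

**(b)** For a continuous curve $\eta:\mathbb R\to\mathbb R^d$ of polynomial growth, let $P_r\eta(t)=\int\phi(\tau)\eta(t+r\tau)\,d\tau$. Since $\phi'$ is odd,
$$
(P_r\eta)'(t)=-\frac1{2r}\int\phi'(\tau)\big[\eta(t+r\tau)-\eta(t-r\tau)\big]\,d\tau.
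$$
Take $f=f^{(i)}$ and $\eta(t)=\nabla f(x+tu)$, and write $G(x,v)=\mathbb ED^{(i)}(x,x+v)$. Then
$$
G(x,v)=\|v\|\int_0^1(P_r\eta)'(\omega\|v\|)\,d\omega=P_r\eta(\|v\|)-P_r\eta(0). \tag{6}
$$
Equivalently,
$$
G(x,v)=\int\phi(\tau)\big[\nabla f(x+v+r\tau u)-\nabla f(x+r\tau u)\big]\,d\tau. \tag{7}
$$
By (7), $G$ is $\mathcal O(L)$-Lipschitz in $x$, and $\|G(x,v)\|\lesssim L\|v\|$. The latter bound handles the comparison of $v$ with $0$.

Now let $0<\|v'\|\le\|v\|$, with unit directions $u'$ and $u$, so that $\|u-u'\|\le2\|v-v'\|/\|v\|$. If $\|v\|\ge r$, then (7) gives
$$
\|G(x,v)-G(x,v')\|\lesssim L\|v-v'\|+Lr\|u-u'\|\lesssim L\|v-v'\|.
$$
If $\|v\|<r$, write $G(x,v)=\|v\|\Phi(v)$, where
$$
\Phi(v)=-\frac1{2r}\int_0^1\!\!\int\phi'(\tau)\big[\nabla f(x+\omega v+r\tau u)-\nabla f(x+\omega v-r\tau u)\big]\,d\tau\,d\omega.
$$
We have $\|\Phi\|\lesssim L$ and $\|\Phi(v)-\Phi(v')\|\lesssim L(\|v-v'\|/r+\|u-u'\|)$. Therefore
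$$
\|G(x,v)-G(x,v')\|\le\|v-v'\|\,\|\Phi(v')\|+\|v\|\,\|\Phi(v)-\Phi(v')\|\lesssim L\|v-v'\|.
$$
Subtracting $\nabla f(x+v)-\nabla f(x)$ preserves the Lipschitz property.

**(c)** Assume $L_q<\infty$ and take $\eta(t)=\nabla F(x+tu)$. Its derivative $\eta^{(q-1)}$ is $L_q$-Lipschitz. By (6) and linearity in $f$, it suffices to show
$$
\mathrm{Lip}\big((I-P_r)\eta\big)\le(1+\|\phi\|_1)L_qr^{q-1}.
$$
The Fourier multiplier of $P_r$ equals 1 on the support of that of $P_{2r}$. Hence $P_rP_{2r}=P_{2r}$, and
$$
I-P_r=(I-P_r)(I-P_{2r})^{q-1}.
$$
For any curve $\zeta$ with a Lipschitz derivative,
$$
\mathrm{Lip}\big((I-P_{2r})\zeta\big)=\sup_t\Big\|\int\phi(\tau)\big[\zeta'(t)-\zeta'(t+2r\tau)\big]d\tau\Big\|\le r\,\mathrm{Lip}(\zeta').
$$
Differentiation commutes with $P_{2r}$. Applying this inequality $q-1$ times gives $\mathrm{Lip}((I-P_{2r})^{q-1}\eta)\le r^{q-1}L_q$. The remaining factor $I-P_r$ multiplies Lipschitz constants by at most $1+\|\phi\|_1$. $\square$

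### B.5 Proof of Lemma A.4

Let $G_k$ and $B_k$ denote the families $\nabla f^{(i)}(x_k^{(i)})$ and $B^{(i)}(x_k^{(i)},x_{k+1}^{(i)})$. Let $\xi_k$ be $(1-\alpha)\hat D_k+\alpha\hat g_k$ minus its conditional mean given the history through Step 1 of epoch $k$. Step 3 gives $h_k=G_k+b_k+e_k$, where
$$
b_{k+1}=(1-\alpha)(b_k+B_k),\quad b_0=0,\qquad
e_{k+1}=(1-\alpha)e_k+\xi_k,\quad e_0=h_0-G_0.
$$

**Noise.** Write $v=x_{k+1}^{(i)}-x_k^{(i)}$. By Lemma A.3(a), Remark A.7(1,3) and $1/r=\alpha L/\epsilon$, the conditional second moment of $\xi_k^{(i)}$ is at most a constant times
$$
\frac{\alpha^2\sigma^2+(1-\alpha)^2(\sigma^2/r^2+L^2)\|v\|^2}{R}
\lesssim\frac{\alpha^2\sigma^2}{R\epsilon^2}\big(\epsilon^2+L^2\|v\|^2\big)
\le\frac\alpha{\lambda^2}\big(\epsilon^2+L^2\|v\|^2\big).
$$
Also $\mathbb E\|e_0^{(i)}\|^2\le\sigma^2/R_0\le\epsilon^2/\lambda^2$. The noises of different leaves are centered and conditionally independent, so averaging them divides these bounds by $n_l$. The centered case of Remark A.6 gives
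$$
\Sigma[e]\lesssim W/\lambda^2,\qquad \Sigma[\bar e]\lesssim W/(n_l\lambda^2)\le W. \tag{8}
$$

**Bias.** Lemma A.3(b) gives $\Sigma[B]\lesssim U$. To bound $\bar B_k$, use Lemma A.3(b) to replace each pair $(x_k^{(i)},x_{k+1}^{(i)})$ by $(\bar x_k,\bar x_{k+1})$. Then apply Lemma A.3(c) with the $q$ of Remark A.7(2):
$$
\|\bar B_k\|\lesssim\alpha L\|\bar x_{k+1}-\bar x_k\|+L\sqrt{\mathrm{CD}(x_k)}+L\sqrt{\mathrm{CD}(x_{k+1})}.
$$
Remark A.6 now yields
$$
\Sigma[b]\lesssim U/\alpha^2,\qquad \Sigma[\bar b]\lesssim U+X/\alpha^2\le W. \tag{9}
$$

**(a)** Smoothness gives $\Sigma[\bar G_k-\nabla F(\bar x_k)]\le X$. Combine this with (8) and (9).

**(b)** Let $z_k=G_k+b_k-c_k$, so that $h_k-c_k=z_k+e_k$ and $z_0=-e_0$. Step 3 gives
$$
z_{k+1}=(1-\lambda)z_k+\big[G_{k+1}-G_k+(1-\alpha)B_k-\alpha b_k-\lambda e_k\big].
$$
By smoothness, $\Sigma[B]\lesssim U$, (8) and (9), the bracketed sequence has $\Sigma\lesssim W$. Remark A.6 gives $\Sigma[z]\lesssim W/\lambda^2$, and (b) follows from (8).

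**(c)** We have $c_k=G_k+b_k-z_k$. Since $\theta\le\min\{\alpha,\lambda\}$, both $\theta^2\Sigma[b]$ and $\theta^2\Sigma[z]$ are $\mathcal O(W)$. Remark A.8 gives $\mathbb E(F(\bar x_k)-F(x_0))_+\le\gamma\mathcal E/2$. Apply smoothness and Assumption 4.3 at $\bar x_k$, then $\theta\mathcal H\le\epsilon$ and Remark A.7(6):
$$
\theta^2\Sigma^\circ[G]\le2X+2S\epsilon^2\Big(1+\frac{\gamma\mathcal E}{2\Delta_0}\Big)\le2X+2S\epsilon^2+2\gamma L\mathcal E\le2W.\qquad\square
$$

### B.6 Proof of Lemma A.5

We apply Lemma A.2 conditionally on the history before each call to $\mathrm{Avg}$.

**Tracking.** We have $\mathbb E\,\mathrm{CD}(c_0)\le\mathcal H^2+\sigma^2$. The choices of $\kappa$ and $R_0$ therefore give
$$
\mathbb E\,\mathrm{CD}(w_0)\le\epsilon^2,\qquad \mathbb E\|\bar w_0-\bar c_0\|^2\lesssim\epsilon^2.
$$
The input to Step 4 is $y_k=(1-\theta)w_k+\theta c_k+\lambda(h_k-c_k)$. Lemmas A.4 and A.2 give
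$$
\Sigma^\circ[y]\le3\Sigma^\circ[w]+\mathcal O(W),\qquad \Sigma^\circ[w]\le\epsilon^2+\kappa\Sigma^\circ[y].
$$
Since $\kappa\le1/6$, both sums are $\mathcal O(W)$. Moreover,
$$
\bar w_{k+1}-\bar c_{k+1}=(1-\theta)(\bar w_k-\bar c_k)+(\bar w_{k+1}-\bar y_k),
$$
and the last term is conditionally centered. Remarks A.6 and A.7(4) yield
$$
\Sigma[\bar w-\bar c]\lesssim S\epsilon^2+\frac{\mu}{R\theta}\Sigma^\circ[y]\lesssim W. \tag{10}
$$

**Models.** Put $m_k=w_k+h_k-c_k$ and $Y=\Sigma^\circ[x_k-\gamma m_k]$. The bound on $\Sigma^\circ[w]$ and Lemma A.4(b) give $\Sigma^\circ[m]\lesssim W/\lambda^2$. Since $\mathrm{CD}(x_0)=0$,
$$
X\le\kappa L^2Y,\qquad Y\le2X/L^2+2\gamma^2\Sigma^\circ[m].
$$
Hence $Y\lesssim\gamma^2W/\lambda^2$, and Remark A.7(5) gives $X/\alpha^2\lesssim\gamma^2L^2W$.

Let $\zeta_k=\bar x_{k+1}-(\bar x_k-\gamma\bar m_k)$. Because $\mu/R\le\lambda^2$, we have $\Sigma[\zeta]\lesssim(\mu/R)Y\lesssim\gamma^2W$. Finally,
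$$
\delta_k=(\bar w_k-\bar c_k)+\big(\bar h_k-\nabla F(\bar x_k)\big)-\zeta_k/\gamma.
$$
Together with (10) and Lemma A.4(a), this gives $\mathcal E\lesssim W$. $\square$

## C ADDITIONAL THEORETICAL ANALYSIS

We prove Theorem 4.5. The plan follows Carmon et al. (2020) and Arjevani et al. (2023): a chain of coordinates is rotated at random, and the oracle reveals the next direction only rarely. Their chain is built from bump functions that are flat near zero, so it is not analytic and its constants deteriorate with $q$. We use an entire function instead. Its weak dependence on undiscovered directions is hidden in a second, much rarer, oracle event.

We use two classical facts.

- *Bernstein's inequality* (Boas, 1954). If an entire function of exponential type $a$ is bounded by $M$ on $\mathbb R$, its $k$-th derivative is bounded there by $Ma^k$.
- *Banach's theorem* (Banach, 1938). The norm of a symmetric multilinear form $A$ on a Euclidean space equals $\sup_{\|v\|=1}|A[v,\dots,v]|$.

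We may assume $x_0=0$. Set
$$
A=32\epsilon,\qquad \rho=\frac{32000}{\Lambda(\epsilon)},\qquad m=\Big\lfloor\frac{\Delta_0}{9A\rho}\Big\rfloor,\qquad p=\frac{730A^2}{\sigma^2},\qquad Q=\Big\lfloor\frac m{8p}\Big\rfloor.
$$
The hypotheses give $m\ge1$ and $p\le1$. Since $m/(8p)\gtrsim\Delta_0\sigma^2\Lambda(\epsilon)/\epsilon^3$, it suffices to show that $Q$ sequential queries are not enough.

**Step 1: The chain.** Let $\operatorname{sinc}t=\sin t/t$ and $\psi(t)=\frac2\pi\int_0^t\operatorname{sinc}^2$. The function $\psi$ is odd, increasing and entire of exponential type 2. It satisfies $|\psi|\le1$ and $\psi'\le1$ on $\mathbb R$, and $\psi'\ge0.45$ on $[-1,1]$.

For $y\in\mathbb R^m$, put $\psi_0=1$, $\psi_j=\psi(y_j)$, and
$$
f(y)=-\sum_{j=1}^m\big[(\psi_{j-1}+\psi_j)^3+\psi_j^3\big].
$$
Then
$$
\partial_jf(y)=-3\psi'(y_j)\big[(\psi_{j-1}+\psi_j)^2+\psi_j^2+(\psi_j+\psi_{j+1})^2\big],
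$$
with the last square omitted for $j=m$. The function $f$ has three properties.

(i) We have $|f|\le9m$, $|\partial_jf|\le27$, and $\|\nabla^kf\|\le18\cdot6^k$ for $k\ge2$. For the last bound, restrict $f$ to a line with unit direction $v$ and set $v_0=0$. The $j$-th summand is bounded by 9 and has type at most $6\max\{|v_{j-1}|,|v_j|\}$. Apply Bernstein's inequality, use $\sum_j\max\{|v_{j-1}|,|v_j|\}^k\le2$, and then apply Banach's theorem.

(ii) If $y_l=0$ for all $l>j$, then $\partial_lf(y)=0$ for all $l>j+1$.

(iii) If $|y_m|\le1$, then some $j$ has $|y_j|\le1$ and $|\partial_jf(y)|\ge1/8$. Indeed, the first $j$ with $|y_j|\le1$ has $|\psi_{j-1}|\ge0.45$. Since $(a+b)^2+b^2\ge a^2/2$, we get $|\partial_jf(y)|\ge\frac32(0.45)^3>\frac18$.

**Step 2: The objective.** For orthonormal $u_1,\dots,u_m\in\mathbb R^d$, let $y(x)=(\langle u_j,x\rangle)_j$ and
$$
\Psi(x)=\chi(x)f(y(x))+\frac{\|x\|^2}{64},\qquad \chi(x)=\operatorname{sinc}^2(\|x\|/\varrho).
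$$
Along any line, $\chi$ is entire of type at most $2/\varrho$ and bounded by 1. Hence $\|\nabla^k\chi\|\le(2/\varrho)^k$. By (i), $\|\nabla^kf\|\le18m\,6^k$ for all $k\ge0$. For $\varrho\ge2m$ and $k\ge2$, the Leibniz rule gives
$$
\|\nabla^k\Psi\|\le18\sum_{j=0}^k\binom kj6^{k-j}+\frac1{32}\le19\cdot7^k.
$$
Thus $\nabla^q\Psi$ is $1000^q$-Lipschitz for every $q\ge1$. Also $\Psi(0)-\inf\Psi\le9m$, since $\Psi(0)<0$.

Let $\varrho_0=32(27\sqrt m+2)$. Fix $\varrho$, depending only on $m$, so large that $18m/\varrho\le1/64$ and $\chi\ge7/8$ on the ball of radius $\varrho_0$. Outside this ball,
$$
\|\nabla\Psi(x)\|\ge\|x\|/32-27\sqrt m-1/64\ge1.
$$
Inside it, if $|y_m(x)|\le1$, the index $j$ from (iii) gives
$$
|\langle u_j,\nabla\Psi(x)\rangle|\ge\frac7{64}-\frac1{32}-\frac1{64}=\frac1{16}.
$$

Give every leaf the objective $F(x)=A\rho\,\Psi(x/\rho)$. Its initial gap is at most $9mA\rho\le\Delta_0$. For every $q\ge1$, the Lipschitz constant of $\nabla^qF$ is at most
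$$
A(1000/\rho)^q\le\epsilon\Lambda(\epsilon)^q\le L_q.
$$
From now on we work in the unscaled variable of $\Psi$. We have shown that
$$
\|x\|>\varrho_0\ \text{ or }\ |\langle u_m,x\rangle|\le1\quad\Longrightarrow\quad\|\nabla F(\rho x)\|\ge2\epsilon. \tag{11}
$$

**Step 3: The oracle.** Take $\eta\in(0,1]$ and $\varrho_1\ge\varrho_0$. For $\|x\|\le\varrho_1$, let $J$ be the largest index with $|\langle u_J,x\rangle|>\eta$, or 0 if there is none. Let $\tilde y$ be $y(x)$ with all coordinates after $J$ set to zero, and define
$$
g_0(x)=\frac x{32}+f(\tilde y)\nabla\chi(x)+\chi(x)\sum_{j\le J}\partial_jf(\tilde y)u_j,\qquad
g_1(x)=\chi(x)\,\partial_{J+1}f(\tilde y)\,u_{J+1},
$$
with $g_1=0$ if $J=m$. For $\|x\|>\varrho_1$, let $g_0=x/32$ and $g_1=0$. In both cases, put $g_2=\nabla\Psi-g_0-g_1$.

Inside the ball, (ii) shows that $g_0+g_1$ is the formula for $\nabla\Psi$ with $\tilde y$ in place of $y(x)$, and $\|\tilde y-y(x)\|\le\eta\sqrt m$. Outside it, $\chi$ and $\nabla\chi$ tend to zero as $\varrho_1\to\infty$. Hence $\sup_x\|g_2(x)\|\to0$ as $\eta\to0$ and $\varrho_1\to\infty$, uniformly in $d$ and the $u_j$.

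Let $p'=1/(8(Q+1))$, and fix $\eta,\varrho_1$ so that $\sup\|g_2\|^2\le p'$. At the point $\rho x$, the oracle returns
$$
A\Big(g_0(x)+\frac zp\,g_1(x)+\frac{z'}{p'}\,g_2(x)\Big),
$$
with fresh independent $z\sim\mathrm{Bernoulli}(p)$ and $z'\sim\mathrm{Bernoulli}(p')$. This answer is unbiased, and its variance is at most $A^2(27^2/p+1)\le\sigma^2$.

**Step 4: Few directions are discovered.** Draw $(u_1,\dots,u_m)$ uniformly among orthonormal systems, and count the output as query $Q+1$. Let $K_t$ be the number of draws with $z=1$ before query $t$, capped at $m$.

Consider an auxiliary run with the same randomness, in which the oracle omits the $g_2$ term and computes $J$ using only indices up to $K_t$. Condition on the algorithm's random seed and on all the draws $z$. By induction, query $t$ of this run depends only on $u_1,\dots,u_{K_t}$. Given these vectors, each later $u_j$ is uniform on the unit sphere of their orthogonal complement. For a query $x$ of norm at most $\varrho_1$, Chebyshev's inequality gives
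$$
\Pr\big(|\langle u_j,x\rangle|>\eta\big)\le\frac{\varrho_1^2}{\eta^2(d-m)}\qquad(j>K_t).
$$

Take $d$ so large that $(Q+1)m$ times this bound is at most $1/8$. Each of the following events then has probability at most $1/8$:

- Some auxiliary query $t$ has norm at most $\varrho_1$ and $|\langle u_j,x\rangle|>\eta$ for some $j>K_t$.
- Some draw has $z'=1$.
- $K_{Q+1}=m$. Markov's inequality bounds this probability by $Qp/m$.

If none of them occurs, the real and auxiliary runs coincide, by induction on the queries. The output then has norm greater than $\varrho_1$ or satisfies $|\langle u_m,x\rangle|\le\eta$. By (11),
$$
\mathbb E\|\nabla F(\hat x)\|^2\ge\tfrac58\cdot4\epsilon^2>\epsilon^2.
$$
This holds on average over $(u_1,\dots,u_m)$, and hence for some fixed choice. A successful algorithm therefore needs $n_lT\ge Q+1>m/(8p)$. $\square$
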